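\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

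\title{What Stability Rankings Rank:\\ Resampling Makes the Kolmogorov--Smirnov Screen Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the screen that retains a coordinate when the Kolmogorov--Smirnov (KS) distance between some pair of clusters exceeds a fixed-level critical value. Coordinates can be ranked by this distance, or by the probability that they pass the screen in a bootstrap sample. We show that the two rankings have different targets: the bootstrap ranking orders coordinates by the Hellinger affinity of the cluster distributions. We find the exact logarithmic null tail of its score and the sharp threshold for recovering weak signals among \(p\) coordinates from \(n\) observations. As long as \(\log p\) is below an explicit multiple of \(\sqrt n\), this is the threshold of an oracle that knows the distributions. For sparse Gaussian scale changes, the KS ranking needs \(\pi e\approx8.5\) times as many observations. In higher dimensions the bootstrap ranking undergoes a phase transition, and for two equal clusters its efficiency against sparse signals falls to \(\log2\). In that design, half-sampling removes the loss. It ranks coordinates by mutual information, matches the oracle whenever \(\log p=o(n)\), and is Bahadur optimal against every continuous alternative. In the efficient range, \(p^{1+o(1)}\) replicates are necessary and sufficient. The bootstrap ranking can also be computed exactly in polynomial time.
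\end{abstract}

\section{Introduction}
\label{sec:intro}

A variable screen is often followed by a stability analysis, in which the screen is repeated on resampled data and the variables are ordered by how often they survive. \citet{jha2026} propose such an analysis for their cluster-directed screen, a several-sample relative of the Kolmogorov filter \citep{maizou2013}. They thus offer two rankings, one by the largest pairwise Kolmogorov--Smirnov (KS) distance \(\wh\Delta_j\) between clusters and one by the bootstrap selection probability \(\pi_j^*\). They note that the rankings are interpreted differently, and they bound the Monte Carlo error of the second. We ask which population quantity the second ranking orders, and which ranking is better. For a thresholded Gaussian mean there is nothing to decide, because bagging replaces the threshold by an increasing function of the same statistic \citep{buhlmannyu2002}. For the KS screen, resampling changes both the target and the power.

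Two literatures bear on the question. Work on stability selection bounds false selections \citep{meinshausen2010,shah2013} or quantifies reproducibility \citep{sun2026} for a general base selector. Work on the efficiency of tests distinguishes two exponents. At a fixed level, the best exponent for the probability of missing an alternative is the negative logarithm \(H\) of a Hellinger affinity. It is attained by KS and kernel tests, among others \citep{nikitin1995,zhu2021,grootveld2026}. The best exponent for the \(p\)-value is the mutual information \(I\). This second exponent is the relevant one when very many null coordinates compete, and KS tests generally fall short of it. Weighted KS statistics are one response \citep{inglot2019,ledwina2026}. Full efficiency has been obtained with specially constructed tests: data-driven smooth tests for intermediate alternatives \citep{inglot1996,ducharme2003}, and betting tests for all fixed alternatives \citep{ramdas2026}.

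Our main contribution is to show that resampling an ordinary fixed-level KS screen already gives full efficiency, and to locate exactly where this stops being true. We prove that \(-n^{-1}\log(1-\pi^*_j)\) converges to \(H\). The fixed-level theory suggests this limit, since \(\pi_j^*\) is a simulated power \citep{beran1986}. It does not imply it, because the empirical distributions are mutually singular and their own value of \(H\) is infinite. Large deviation principles for the bootstrap \citep{trashorras2014} give only one inequality, because the acceptance region shrinks with \(n\). We then determine the null tail of \(-\log(1-\pi_j^*)\) at every diverging level of smaller order than \(n\). The rate is that of a log likelihood ratio up to a critical multiple of \(\sqrt n\), and is strictly smaller afterwards. This yields sharp thresholds for support recovery and for the number of replicates.

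A second contribution concerns the resampling scheme. For two equal clusters, a balanced form of half-sampling changes the target from \(H\) to \(I\) and has no phase transition. The resulting rank statistic is efficient against all the weak signals considered here and against all fixed continuous alternatives. It requires no choice of basis, kernel, weight function or partition.

Section~\ref{sec:method} sets out the framework, Section~\ref{sec:theory} treats the bootstrap, and Section~\ref{sec:half} treats half-sampling. Section~\ref{sec:examples} gives Gaussian examples. Sections~\ref{sec:use} and~\ref{sec:discussion} discuss implementation and limitations. Appendix~\ref{app:proofs} contains the proofs.

\section{Stability ranking for distributional screening}
\label{sec:method}

\subsection{Sampling framework and population separations}

There are \(r\geq2\) clusters of sizes \(n_g=\lambda_gn\), and \(p\) coordinates. A coordinate is active if its cluster distributions are not all equal. The active and inactive sets are \(\cS\) and \(\cN\), of sizes \(s\) and \(p_0\).

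\begin{assumption}[Sampling and threshold]
\label{ass:sampling}
The clusters are fixed in advance and supply independent i.i.d.\ samples with continuous marginals, which may depend on \(n\). The number \(r\) and the proportions \(\lambda_g>0\) are fixed. The screening threshold \(\tau=\tau_n\) satisfies \(\sqrt n\,\tau\to c_0\in(0,\infty)\).
\end{assumption}

This assumption is always in force. It covers the asymptotic critical value at any fixed level. For two equal clusters and level \(0.05\), one has \(c_0\approx2.716\).

Fix a coordinate and drop its index. Let \(P_g\) and \(\wh P_g\) be its true and empirical laws in cluster \(g\), with distribution functions \(F_g\) and \(\wh F_g\). Our statistics depend only on ranks, so we transform the coordinate by \(\sum_g\lambda_gF_g\). Then \(P_g\) has a density \(v_g\) on \((0,1]\) with \(\sum_g\lambda_gv_g=1\), and in particular \(v_g\leq1/\lambda_{\min}\). The null case \(v_g\equiv1\) is denoted by \(\Pp_0\). For laws \(Q=(Q_1,\ldots,Q_r)\), put
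\[
 \Delta(Q)=\max_{g<h}\sup_t\abs{Q_g(0,t]-Q_h(0,t]}.
\]
We compare \(\Delta=\Delta(P)\) with
\begin{equation}
 H=-\log\int_0^1\prod_gv_g^{\lambda_g}
 \qquad\text{and}\qquad
 I=\sum_g\lambda_g\int_0^1v_g\log v_g .
\end{equation}
Here \(I\) is the mutual information between the coordinate and the label. For two equal clusters, \(H\) is the Bhattacharyya distance, an increasing function of the Hellinger distance.

\subsection{The stability exponent}

The screen retains the coordinate if \(\wh\Delta=\Delta(\wh P)>\tau\). Let \(P_g^*\) be the empirical law of \(n_g\) draws with replacement from cluster \(g\). The selection probability and the \emph{stability exponent} are
\begin{equation}
 \pi^*=\Pp^*\{\Delta(P^*)>\tau\},
 \qquad
 L=-\log(1-\pi^*)\in[0,\infty],
\end{equation}
where \(\Pp^*\) is conditional on the data. They induce the same ranking. The selection frequency in \(B\) independent replicates is \(\wh\pi^*\).

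\subsection{A model for weak signals}

\begin{assumption}[Weak signal]
\label{ass:weak}
The densities are \(v_g=1+\delta a_{g,n}\), where \(\delta=\delta_n\to0\), \(n\delta^2\to\infty\), and \(a_{g,n}\to a_g\) in \(L^2(0,1)\) with \(a=(a_1,\ldots,a_r)\neq0\).
\end{assumption}

The direction \(a\) is unknown and need not be smooth. With \(\langle a,d\rangle=\sum_g\lambda_g\int a_gd_g\), one has \(H\sim I\sim\delta^2\langle a,a\rangle/2\).

\begin{assumption}[Screening model]
\label{ass:model}
We have \(1\leq s\leq p_0\), \(p_0\to\infty\) and \(\log p=o(n)\). After transformation, all active coordinates have the same densities, and these satisfy Assumption~\ref{ass:weak}.
\end{assumption}

A ranking \emph{separates} if every active coordinate is strictly above every inactive one. Its top \(s\) coordinates are then exactly \(\cS\).

\section{Theoretical properties}
\label{sec:theory}

\subsection{A variational form and the population target}

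Let \(\V=\{b\in\R^r:\sum_g\lambda_gb_g=0\}\), with norm \(\norm b=\frac12\sum_g\lambda_g\abs{b_g}\). A \emph{score} is a step function
\[
 f=b^{(0)}+\sum_{k=1}^Nb^{(k)}\1_{(0,t_k]},
 \qquad b^{(k)}\in\V,\quad 0<t_1<\cdots<t_N<1.
\]
Its variation is \(V(f)=\sum_{k\geq1}\norm{b^{(k)}}\). Writing \(Qh=\int h\,dQ\), define
\[
 G(f)=-\sum_gn_g\log\wh P_ge^{-f_g},
 \qquad
 D(\sigma)=\min\Big\{\sum_gn_g\KL(Q_g\Vert\wh P_g):\Delta(Q)\leq\sigma\Big\}\in[0,\infty].
\]

\begin{theorem}[Variational form of the stability exponent]
\label{thm:var}
For every \(\sigma>0\), \(D(\sigma)=\sup_f\{G(f)-n\sigma V(f)\}\), where \(f\) ranges over scores. For every \(\eps\in(0,1)\) there is a constant \(C\) such that, for all large \(n\) and every data set,
\begin{equation}
\label{eq:sandwich}
 D(\tau)\leq L\leq(1+\eps)D\{(1-\eps)\tau\}+C.
\end{equation}
\end{theorem}

The KS statistic uses the best single split of the coordinate. The stability exponent combines any number of splits: it fits an exponential loss with a total variation penalty, and the critical value is the penalty parameter. Exponential loss is known to correspond to Hellinger distance \citep{nguyen2009}. The next result shows that every fixed level penalizes enough to prevent overfitting.

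\begin{theorem}[Target of the bootstrap ranking]
\label{thm:target}
\leavevmode
\begin{enumerate}
\item If \(P_1,\ldots,P_r\) are fixed, then \(L/n\to H\in[0,\infty]\) in probability.
\item Under Assumption~\ref{ass:weak}, \(L/(nI)\to1\) in probability, and for every \(t\in(0,1)\),
\begin{equation}
\label{eq:lower-tail}
 \Pp(L\leq t^2nI)=\exp[-\{(1-t)^2+o(1)\}nI].
\end{equation}
\end{enumerate}
\end{theorem}

Thus, for two coordinates with fixed laws and \(H_j>H_k\), we have \(\Pp(\pi_j^*>\pi_k^*)\to1\), whatever the order of \(\Delta_j\) and \(\Delta_k\).

\subsection{The null tail and its phase transition}

For \(b\in\V\setminus\{0\}\), let \(\theta(b)\) be the positive solution of
\begin{equation}
\label{eq:theta}
 \sum_g\lambda_g\exp\{\theta(1-e^{-b_g})\}=1,
\end{equation}
and put \(\theta(0)=1\). Define
\begin{equation}
\label{eq:rate}
 J_n(x)=\inf_{b\in\V}\theta(b)\{x+n\tau\norm b\},
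 \qquad
 \kappa=\log\frac1{1-\lambda_{\min}},
 \qquad
 \xi_*=\inf_{\theta(b)<1}\frac{\theta(b)\norm b}{1-\theta(b)}.
\end{equation}

\begin{proposition}[Shape of the rate]
\label{prop:rate}
The function \(\theta\) is well defined, \(\theta(b)=1+O(\norm b)\) as \(b\to0\), and \(\inf\theta=\kappa\). Moreover \(0<\xi_*<\infty\). For \(x\geq0\), we have \(J_n(x)=x\) if and only if \(x\leq\xi_*n\tau\). Finally, \(J_n(x)/x\to\kappa\) when \(x/\sqrt n\to\infty\).
\end{proposition}

\begin{theorem}[Null tail]
\label{thm:null}
If \(x=x_n\to\infty\) and \(x=o(n)\), then
\begin{equation}
\label{eq:null}
 \Pp_0(L>x)=\exp[-\{1+o(1)\}J_n(x)].
\end{equation}
If the clusters have equal sizes, then also \(-n^{-1}\log\Pp_0(L>tn)\to\kappa(1-e^{-t})\) for every \(t>0\).
\end{theorem}

The constant \(\kappa\) has a simple interpretation. With probability about \(e^{-\kappa\ell}\), none of the \(\ell\) lowest observations comes from the smallest cluster. If \(\sqrt n\ll\ell\ll n\), a bootstrap sample can then fail the screen only by omitting nearly all of them, which has probability about \(e^{-\ell}\). Such a coordinate is more stable than its rarity warrants.

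For two equal clusters, \(\kappa=\log2\), and numerical minimization in one variable gives \(\xi_*\approx3.84\). Against a fixed alternative with \(0<H<\infty\), the \(p\)-value of \(L\) then has exponent \((1-e^{-H})\log2\). The best possible exponent is \(I\), and \(I\leq1-e^{-H}\), as one sees by differentiating the two integrands twice in \(v_1=2-v_2\). The Bahadur efficiency of \(L\) is therefore at least \(\log2\) against every such alternative.

\subsection{Sharp support recovery}

Let \(x_p\) solve \(J_n(x_p)=\log p_0\), that is,
\begin{equation}
\label{eq:xp}
 x_p=\sup_{b\in\V}\Big\{\frac{\log p_0}{\theta(b)}-n\tau\norm b\Big\}
 \in[\log p_0,\ \kappa^{-1}\log p_0].
\end{equation}

\begin{theorem}[Recovery threshold of the bootstrap ranking]
\label{thm:recovery}
Suppose Assumption~\ref{ass:model} holds, and fix \(\eps\in(0,1)\).
\begin{enumerate}
\item If \(nI\geq(1+\eps)(\sqrt{x_p}+\sqrt{\log s})^2\), then \(\pi^*\) separates with probability tending to one, under any dependence among coordinates.
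\item If \(nI\leq(1-\eps)(\sqrt{x_p}+\sqrt{\log s})^2\) and the coordinates are independent, that probability tends to zero.
\end{enumerate}
\end{theorem}

We compare this threshold with two benchmarks, both obtained by standard arguments. The first has the form familiar from the Gaussian sequence model \citep{butucea2018}.

\begin{proposition}[Oracle and KS benchmarks]
\label{prop:bench}
Suppose Assumption~\ref{ass:model} holds with independent coordinates, and fix \(\eps\in(0,1)\).
\begin{enumerate}
\item Let \(\cS\) be a uniformly random set of size \(s\), and let the transformed coordinates be observed. If \(nI\leq(1-\eps)(\sqrt{\log p_0}+\sqrt{\log s})^2\), then \(\Pp(\wh\cS=\cS)\to0\) for every selector \(\wh\cS\), even one that knows \(s\) and \(v_1,\ldots,v_r\).
\item Let there be two equal clusters, let \(\log s=o(\log p)\), and put
\begin{equation}
\label{eq:eks}
 e_{\mathrm{KS}}=\frac{4\sup_t(\int_0^ta_1)^2}{\int_0^1a_1^2}.
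\end{equation}
The probability that \(\wh\Delta\) separates tends to one if \(e_{\mathrm{KS}}\,nI\geq(1+\eps)\log p\), and to zero if \(e_{\mathrm{KS}}\,nI\leq(1-\eps)\log p\).
\end{enumerate}
\end{proposition}

If \(\log p_0\leq\xi_*n\tau\), then \(x_p=\log p_0\), so the bootstrap ranking matches the oracle in every direction \(a\). If \(\liminf\log p_0/(n\tau)>\xi_*\), then \(\liminf x_p/\log p_0>1\), and it matches the oracle in no direction. When \(\log p\gg\sqrt n\) and \(\log s=o(\log p)\), its threshold is \(1/\kappa\) times that of the oracle.

\subsection{The number of replicates and exact computation}

\begin{theorem}[Sharp number of replicates]
\label{thm:B}
Suppose Assumption~\ref{ass:model} holds, and fix \(\eps\in(0,1)\).
\begin{enumerate}
\item If \(\log B\geq(1+\eps)x_p\) and the condition of Theorem~\ref{thm:recovery}(i) holds, then \(\wh\pi^*\) separates with probability tending to one.
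\item If \(\log B\leq(1-\eps)x_p\) and the inactive coordinates are independent, then with probability tending to one some inactive coordinate has \(\wh\pi_j^*=1\), so that \(\wh\pi^*\) does not separate.
\end{enumerate}
\end{theorem}

In the efficient range the critical number is \(B=p^{1+o(1)}\). The guarantee in \citet[Theorem~3.12]{jha2026} requires \(B\) to exceed the inverse square of the gap between active and inactive selection probabilities. With independent coordinates this gap is at most \(p^{-1+o(1)}\), so that guarantee needs \(B\geq p^{2-o(1)}\). Simulation can also be avoided, by adapting the usual lattice-path recursion for KS probabilities.

\begin{proposition}[Exact computation]
\label{prop:dp}
Let \(g_k\) be the cluster of the \(k\)th smallest observation, let \(e_g\) be the \(g\)th unit vector, and let
\[
 \cT=\Big\{m\in\prod_g\{0,\ldots,n_g\}:\max_{g<h}\abs{m_g/n_g-m_h/n_h}\leq\tau\Big\}.
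\]
Put \(A_0(m)=\1\{m=0\}\) and \(A_k(m)=\1\{m\in\cT\}\sum_{w\geq0}A_{k-1}(m-we_{g_k})/w!\). Then
\[
 1-\pi^*=A_n(n_1,\ldots,n_r)\prod_gn_g!\,n_g^{-n_g},
\]
and the recursion takes \(O(n^{2+r/2})\) arithmetic operations.
\end{proposition}

\section{Half-sample stability ranking}
\label{sec:half}

\subsection{Balanced half-samples}

Let \(r=2\) and \(n_1=n_2=n/2\). A run of \(\ell\) equal labels has null probability about \(2^{-\ell}\). A half-sample, as used by \citet{meinshausen2010}, omits the run with about the same probability. This suggests that half-sampling should remove the phase transition. We prove this for the following version.

\begin{definition}[Half-sample exponent]
Permute the \(n\) labels uniformly at random, and keep the observations whose label is unchanged. Let \(\pi^\dagger\) be the conditional probability that the retained sample is nonempty and has KS distance greater than \(\tau\). Put \(L^\dagger=-\log(1-\pi^\dagger)\).
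\end{definition}

The scheme keeps a simple random sample of the same size \(m\) from each cluster. The size is hypergeometric with mean \(n/4\), so each cluster is halved on average.

\subsection{Target and efficiency}

\begin{theorem}[Half-sampling ranks by mutual information]
\label{thm:half}
Let there be two equal clusters.
\begin{enumerate}
\item If \(x\to\infty\) and \(\limsup x/n<\log2\), then \(\Pp_0(L^\dagger>x)=e^{-\{1+o(1)\}x}\).
\item If \(P_1,P_2\) are fixed, then \(L^\dagger/n\to I\) in probability.
\item Theorems~\ref{thm:recovery} and~\ref{thm:B} hold for half-sampling with \(\log p_0\) in place of \(x_p\).
\end{enumerate}
\end{theorem}

By (i) and (ii), the \(p\)-value of \(L^\dagger\) has the optimal exponent \(I\) against every fixed continuous alternative. By (iii), the ranking matches the oracle throughout the range \(\log p=o(n)\). Part (i) also says that \(1-\pi^\dagger\), the fraction of half-samples in which a coordinate is dropped, is its own \(p\)-value to first order on the logarithmic scale.

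\section{Gaussian examples}
\label{sec:examples}

\subsection{A reversal of order}

For equal clusters with laws \(N(0,\sigma_1^2)\) and \(N(\mu,\sigma_2^2)\),
\[
 H=\frac{\mu^2}{4(\sigma_1^2+\sigma_2^2)}+\frac12\log\frac{\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}.
\]
Consider two settings from Table~1 of \citet{jha2026}. The shift \((\mu,\sigma_1,\sigma_2)=(0.75,2,2)\) has \(\Delta\approx0.149\) and \(H\approx0.0176\). The scale change \((0,2,1.5)\) has \(\Delta\approx0.069\) and \(H\approx0.0204\). The shift has more than twice the KS separation, yet by Theorem~\ref{thm:target} the scale change is eventually the more stable under the KS screen.

\subsection{Sample sizes for weak signals}

For two equal clusters, \(v_1-1\) is the hyperbolic tangent of half the log likelihood ratio, evaluated at the mixture quantile. By dominated convergence, the pairs \(N(\pm\delta,1)\) and \(N(0,e^{\pm2\delta})\) satisfy Assumption~\ref{ass:weak}, with \(a_1=\Phi^{-1}\) and \(a_1=(\Phi^{-1})^2-1\). Formula \eqref{eq:eks} gives \(e_{\mathrm{KS}}=2/\pi\) and \(1/(\pi e)\). Table~\ref{tab:cost} collects the thresholds. Its last row shows that the loss of the KS ranking is unbounded over directions.

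\begin{table}[ht]
\centering
\caption{Limiting value of \(nI/\log p\) needed for separation, with two equal clusters, independent coordinates and \(\log s=o(\log p)\). The oracle value is \(1\). Entries are computed from the theorems.}
\label{tab:cost}
\small
\begin{tabular}{lcccc}
\toprule
 & & \multicolumn{2}{c}{Bootstrap} & \\
Signal & KS & \(\log p\leq\xi_*n\tau\) & \(\log p\gg\sqrt n\) & Half-sampling\\
\midrule
Gaussian location & \(\pi/2\approx1.57\) & 1 & \(1/\log2\approx1.44\) & 1\\
Gaussian scale & \(\pi e\approx8.54\) & 1 & \(1/\log2\) & 1\\
\(a_1(t)=\cos2\pi kt\) & \(\pi^2k^2/2\) & 1 & \(1/\log2\) & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Scientific use and implementation}
\label{sec:use}

Disagreement between the KS ranking and a stability ranking need not be noise, since the two estimate different quantities. The relevant information lies in how close a selection probability is to one, so it should be reported as \(-\log(1-\pi_j^*)\). A few hundred replicates cannot resolve this when \(p\) is very large, and Proposition~\ref{prop:dp} is then the safer route. The null law of \(L\) is the same for all continuous coordinates, so a single calibration serves them all.

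For two equal clusters screened at level \(0.05\), the transition occurs at \(\log p\approx10.4\sqrt n\), far above the dimensions of ordinary data sets. The distinction between the two resampling schemes matters more for strong signals, which the bootstrap orders by \(H\) and half-sampling orders by \(I\).

\section{Discussion and conclusion}
\label{sec:discussion}

The probability of passing a KS screen under resampling is a more efficient statistic than the KS distance itself. It measures how far the data must be reweighted before the screen fails, and that cost takes account of the whole shape of the difference between clusters.

The results are first-order limits. The screening level drops out of the efficient threshold, but it will matter in finite samples, and we have not measured the gain at any particular sample size. We have assumed continuous marginals, a fixed number of clusters and a deterministic critical value, so permutation recalibration inside each replicate is not covered. We do not know whether some resampling scheme removes the phase transition for three or more clusters.

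\appendix
\section{Proofs}
\label{app:proofs}

Constants \(c,C\) may depend on \(r\), the \(\lambda_g\), \(c_0\) and other quantities declared fixed. We repeatedly use the following \emph{change of measure}, which is a consequence of Chebyshev's inequality. If \(\log(d\Pp'/d\Pp)\) has mean \(K\to\infty\) and variance \(O(K)\) under \(\Pp'\), and \(\liminf\Pp'(E)>0\), then \(\Pp(E)\geq e^{-\{1+o(1)\}K}\).

\subsection{Proof of the variational form}

\textbf{Proof of Theorem \ref{thm:var}.}
For \(b\in\V\), subtracting the midrange of the numbers \(Q_g(0,t]\) shows that \(\sum_g\lambda_gb_gQ_g(0,t]\leq\Delta(Q)\norm b\). Hence, for every score,
\begin{equation}
\label{eq:parts}
 \sum_g\lambda_gQ_gf_g\leq\Delta(Q)V(f).
\end{equation}
Conversely, take \(f=b\1_{(0,t]}\) with \(b_g=u/\lambda_g\), \(b_h=-u/\lambda_h\), \(u>0\), and all other entries zero. Then \(V(f)=u\), and the left side of \eqref{eq:parts} is \(u\{Q_g(0,t]-Q_h(0,t]\}\). So \(\sup_f\{\sum_g\lambda_gQ_gf_g-\sigma V(f)\}\) is zero if \(\Delta(Q)\leq\sigma\) and infinite otherwise. Therefore
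\[
 D(\sigma)=\min_{Q_g\ll\wh P_g}\sup_f\Big[\sum_gn_g\{\KL(Q_g\Vert\wh P_g)+Q_gf_g\}-n\sigma V(f)\Big].
\]
The bracket is concave in \(f\). It is convex and continuous in \(Q\), which ranges over a product of simplices. The minimax theorem and the identity \(\min_Q\{\KL(Q\Vert P)+Qh\}=-\log Pe^{-h}\) give the dual formula.

By \eqref{eq:parts} and Markov's inequality,
\[
 1-\pi^*\leq e^{n\tau V(f)}\E^*\exp\Big(-\sum_gn_gP_g^*f_g\Big)=e^{n\tau V(f)-G(f)}.
\]
Thus \(L\geq D(\tau)\). This is an instance of the bound of \citet{csiszar1984} for convex sets.

For the upper bound, suppose that \(K=D\{(1-\eps)\tau\}\) is finite, so that \(K\leq n\log n\). Let \(Q\) be a minimizer, and put \(w_g=dQ_g/d\wh P_g\) and \(T=2+K^{2/3}\). We have \(\KL(Q_g\Vert\wh P_g)=\wh P_g(w_g\log w_g-w_g+1)\), with a nonnegative integrand. Hence
\[
 \beta_g:=Q_g(\log w_g>T)\leq\frac{K}{n_g(T-1)}\leq\frac{K^{1/3}}{n_g}=o(\tau),
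\]
uniformly in the data. Let \(Q_g'\) be \(Q_g\) conditioned on \(\log w_g\leq T\). For large \(n\), we have \(\Delta(Q')\leq(1-\eps/2)\tau\), \(\log(dQ'_g/d\wh P_g)\leq T+1\), and
\[
 K':=\sum_gn_g\KL(Q_g'\Vert\wh P_g)
 \leq\sum_gn_g\Big\{\frac{\KL(Q_g\Vert\wh P_g)}{1-\beta_g}-\log(1-\beta_g)\Big\}
 \leq(1+\eps/2)K+2rK^{1/3}.
\]

Now resample from \(Q'\) instead of \(\wh P\). The log likelihood ratio has mean \(K'\). Its variance is at most \((T+3)K'\), because \(w\log^2w\leq(2+\log_+w)(w\log w-w+1)\). By the quantile transformation and Kolmogorov's limit theorem, there is a \(\gamma>0\), independent of \(Q'\) and of large \(n\), with the following property. With probability at least \(\gamma\), each resampled distribution function is uniformly within \(\eps\tau/4\) of that of \(Q_g'\). On this event the screen fails. By Chebyshev's inequality, with probability at least \(\gamma/2\) the screen fails and the log likelihood ratio is at most \(K'+\{2(T+3)K'/\gamma\}^{1/2}\). Consequently
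\[
 L\leq K'+\{2(T+3)K'/\gamma\}^{1/2}+\log(2/\gamma)\leq(1+\eps)K+C.\qquad\square
\]

Since \(-\log u\geq1-u\), the theorem implies that, for every score,
\begin{equation}
\label{eq:G0}
 L\geq G_0(f)-n\tau V(f),
 \qquad G_0(f)=\sum_gn_g\wh P_g(1-e^{-f_g}).
\end{equation}

\subsection{Reduction to a small family of partitions}

The next two lemmas show that a score witnessing \(L>x\) can be taken to have only \(O(\sqrt x)\) steps, so that searching for it costs \(o(x)\) in the exponent. The cells end at exit times, as in the free-knot approximation used for Brownian taut strings by \citet{lifshits2015}. All intervals are of the form \((t,t']\). Given \(\eta>0\), call a partition of \((0,1]\) into intervals \emph{fine} if \(\big|\wh P_g(A)-\abs A\big|\leq\eta\) for every \(g\) and every interval \(A\) contained in a cell.

\begin{lemma}[Adaptive partitions]
\label{lem:partition}
Let \(x\to\infty\) with \(x=O(n)\). Let the \(P_g\) have uniformly bounded densities on \((0,1]\) with \(n\int(v_g-1)^2=O(x)\); their mixture need not be uniform. Fix \(\zeta>0\) and put \(\eta=\zeta/\sqrt n\). There exist events \(E_n\) with \(\Pp(E_n)\to1\) and deterministic families \(\cF_n\) of \(e^{o(x)}\) partitions, each with \(O(\sqrt x)\) cells, such that
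\[
 W=\max_{\Pi\in\cF_n}\sum_gn_g\sum_{A\in\Pi}\wh P_g(A)\log\frac{\wh P_g(A)}{P_g(A)}
\]
has the following properties for large \(n\).
\begin{enumerate}
\item \(\Pp(W\geq w)\leq e^{-w+o(x)}\), uniformly over \(0\leq w\leq2x\).
\item On \(E_n\cap\{W\leq2x\}\), some \(\Pi\in\cF_n\) is fine.
\item In the null case, \(\Pp_0(E)\leq2\Pp_0(E\cap E_n)+e^{-2x}\) for every event \(E\) determined by the ranks.
\end{enumerate}
\end{lemma}

\textbf{Proof.}
Put \(Y_g(t)=\wh F_g(t)-t\), and divide \((0,1]\) into \(M\) equal grid cells. We choose \(M\) and \(E_n\) so that, on \(E_n\), each \(Y_g\) oscillates by at most \(\eta/4\) on the closure of each grid cell.

If \(x>n^{1/4}\), take \(M=n^3\), and let \(E_n\) be the event that no grid cell contains two observations. Then \(\Pp(E_n^c)=O(1/n)\), and on \(E_n\) the oscillations are \(O(1/n)\). Under \(\Pp_0\), the pooled order statistics are independent of the ranks, which gives (iii).

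If \(x\leq n^{1/4}\), take \(M=\lceil x^2\rceil\leq2\sqrt n\), and let \(E_n\) be the event that the oscillation bound holds. On a grid cell, \(F_g(t)-t\) oscillates by at most \(M^{-1/2}\norm{v_g-1}_2=o(\eta)\). Let \(N\) be the number of observations of cluster \(g\) in the cell, so that \(\E N\leq Cn/M\). Let \(d_N\) be the KS distance between their empirical law and their conditional law. On the cell, \(n_g(\wh F_g-F_g)\) oscillates by at most \(\abs{N-\E N}+2Nd_N\). Since \(n\eta\leq Cn/M\), Bernstein's inequality gives \(\abs{N-\E N}\leq n_g\eta/16\), and hence \(N\leq Cn/M\), outside an event of probability \(2e^{-cM}\). Given such an \(N\), the inequality \(\Pp(d_N>u\mid N)\leq2e^{-2Nu^2}\) of \citet{massart1990} gives \(Nd_N\leq n_g\eta/16\) outside an event of probability \(2e^{-cM}\). Thus \(\Pp(E_n^c)\leq4rMe^{-cM}\leq e^{-2x}\), which again gives (iii).

Let \(k=\lceil C_1\sqrt x\rceil\), with \(C_1\) to be chosen. Let \(\cF_n\) consist of all partitions into at most \(k+1\) intervals with grid endpoints. In both cases \(\log M=O(\log x)\), so \(\abs{\cF_n}\leq M^k=e^{o(x)}\). \citet{agrawal2020} proved that the empirical law \(\wh q\) of \(N\) independent draws from a law \(q\) on \(k+1\) points satisfies
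\[
 \E\exp\{uN\KL(\wh q\Vert q)\}\leq(1-u)^{-k},\qquad 0\leq u<1.
\]
Hence \(\Pp(W\geq w)\leq M^k(1-u)^{-rk}e^{-uw}\). The choice \(u=1-x^{-1/2}\) proves (i).

For (ii), build cells from left to right. Complete a cell at the first grid point where some \(Y_g\) differs by more than \(\eta/4\) from its value at the left endpoint of the cell. On \(E_n\), every \(Y_g\) stays within \(\eta/2\) of that value throughout the cell. The same holds for a final incomplete cell, so the partition is fine. Suppose that \(k\) cells are completed. Together with the rest of \((0,1]\), the first \(k\) of them form some \(\Pi\in\cF_n\). When \(W\leq2x\), Pinsker's inequality gives
\[
 \frac{k\eta}4\leq\sum_g\sum_{A\in\Pi}\big|\wh P_g(A)-\abs A\big|
 \leq\sum_g\Big\{\sqrt{2W/n_g}+\int\abs{v_g-1}\Big\}\leq C\sqrt{x/n},
\]
where \(C\) does not depend on \(C_1\). This is impossible if \(C_1\) is large. So fewer than \(k\) cells are completed, and the fine partition belongs to \(\cF_n\). \(\square\)

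\medskip
If \(h:(0,1]\to\R^r\) is constant on the cells of some \(\Pi\in\cF_n\), the inequality \(Qh\leq\KL(Q\Vert P)+\log Pe^h\) gives
\begin{equation}
\label{eq:gibbs}
 \sum_gn_g\wh P_gh_g\leq W+n\int\sum_g\lambda_gv_g(e^{h_g}-1).
\end{equation}
This bound is deterministic, so \(h\) may depend on the data. For \(R\geq1\), write \(\phi_R(u)=\max(1-e^{-u},-R)\). This function is \((1+R)\)-Lipschitz.

\begin{lemma}[Coarsening a score]
\label{lem:coarsen}
Fix \(\eps\in(0,1/2)\) and \(R\geq1\). Let \(0<\zeta<\eps^2c_0/(2+2R)\), \(\eta=\zeta/\sqrt n\) and \(x\to\infty\). For large \(n\), if \(L>x\) and \(\Pi\) is fine, there is a score \(f\), constant on the cells of \(\Pi\), such that \(n\tau V(f)\leq x/\eps\) and \(y_g=\phi_R(f_g)\) satisfies
\begin{equation}
\label{eq:coarse}
 \sum_gn_g\wh P_gy_g\geq n\Big[1-\exp\Big\{-(1-2\eps)\frac{x+n\tau V(f)}n\Big\}\Big]-\eps x.
\end{equation}
\end{lemma}

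\textbf{Proof.}
By Theorem~\ref{thm:var}, some score \(f^0\) has \(G(f^0)>(1-\eps)\{x+n\tau V(f^0)\}\). If \(n\tau V(f^0)>x/\eps\), multiply \(f^0\) by the scalar that makes these two quantities equal. Since \(G\) is concave and \(G(0)=0\), the new score has \(G\geq(1-\eps)x/\eps\geq(1-2\eps)(x+x/\eps)\). In either case we may assume
\[
 n\tau V(f^0)\leq x/\eps,\qquad G(f^0)\geq(1-2\eps)\{x+n\tau V(f^0)\}.
\]
Adding a constant vector in \(\V\) changes neither \(G\) nor \(V\). Choose it so that all the numbers \(\wh P_ge^{-f^0_g}\) are equal. With \(y_g^0=\phi_R(f_g^0)\), we then have
\[
 \sum_gn_g\wh P_gy_g^0\geq G_0(f^0)=n\{1-e^{-G(f^0)/n}\}.
\]

In each cell \(A\), choose a point \(t_A\) maximizing \(\sum_g\lambda_gy_g^0\), and set \(f=f^0(t_A)\) on \(A\). Then \(V(f)\leq V(f^0)\) and \(\int_A\sum_g\lambda_g(y_g^0-y_g)\,dt\leq0\). The step function \(y_g^0-y_g\) vanishes at \(t_A\). On \(A\) it is therefore a combination of indicators of subintervals, with absolute coefficients summing to the variation of \(y_g^0\) on \(A\). Because \(\Pi\) is fine,
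\[
 \sum_gn_g\wh P_g(y_g^0-y_g)\leq2(1+R)n\eta V(f^0)\leq\frac{2(1+R)\eta}{\eps\tau}\,x\leq\eps x.\qquad\square
\]

\subsection{Proofs for the rate function}

\textbf{Proof of Proposition \ref{prop:rate}.}
Let \(b\neq0\) and \(y_g=1-e^{-b_g}\). The function \(\Lambda(\theta)=\sum_g\lambda_ge^{\theta y_g}-1\) is strictly convex and tends to infinity. It has \(\Lambda(0)=0\) and \(\Lambda'(0)<\sum_g\lambda_gb_g=0\). So it has exactly one positive root. As \(b\to0\),
\[
 \Lambda(\theta)=\tfrac12\theta(\theta-1)\sum_g\lambda_gb_g^2+O(\norm b^3)
\]
uniformly on \([0,2]\), which gives \(\theta(b)=1+O(\norm b)\).

We next show that, for \(u_g\geq0\) with \(\sum_g\lambda_gu_g=1\),
\begin{equation}
\label{eq:entropy}
 \sum_g\lambda_gu_g\log u_g\geq\kappa(1-\Gamma),\qquad\Gamma=\prod_gu_g^{\lambda_g}.
\end{equation}
For two equal clusters this is the familiar comparison of the Jensen--Shannon and Hellinger divergences. In general we reduce to two values, as is done for logarithmic Sobolev constants by \citet{diaconis1996}. If some \(u_g=0\), Jensen's inequality bounds the left side below by \(-\log(1-\lambda_g)\geq\kappa\). At an interior minimum of the difference of the two sides, \(\log u_g+\kappa\Gamma/u_g\) does not depend on \(g\). Hence \(u\) takes at most two values, and the constant case is trivial. Write the values as \(w/\lambda\) and \((1-w)/(1-\lambda)\), taken on index sets of weights \(\lambda\) and \(1-\lambda\). Let \(\psi(w)\) be the difference of the two sides. Then
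\[
 w(1-w)\psi''(w)=1-\kappa\Big(\frac\lambda w\Big)^{1-\lambda}\Big(\frac{1-\lambda}{1-w}\Big)^{\lambda}.
\]
The right side is concave in \(w\), and equals \(1-\kappa>0\) at \(w=\lambda\). So \(\psi\) is convex on an interval around \(\lambda\) and concave on each side of that interval. Since \(\psi(\lambda)=\psi'(\lambda)=0\) and \(\psi(0),\psi(1)\geq0\), we obtain \(\psi\geq0\). This proves \eqref{eq:entropy}.

Apply \eqref{eq:entropy} with \(u_g=e^{\theta(b)y_g}\). Its left side is \(\theta(b)\mu\), where \(\mu=\sum_g\lambda_gu_gy_g=\Lambda'\{\theta(b)\}>0\). By the arithmetic--geometric mean inequality, \(\mu=1-\sum_g\lambda_gu_ge^{-b_g}\leq1-\Gamma\). Hence \(\theta(b)\geq\kappa\). If \(b_g=t>0\) for all clusters but a smallest one, then \eqref{eq:theta} gives \(\theta(b)\leq\kappa/(1-e^{-t})\). Thus \(\inf\theta=\kappa<1\), and \(\xi_*<\infty\).

The ratio defining \(\xi_*\) is at least \(\kappa\norm b\). Near \(b=0\) it is bounded away from zero, because \(1-\theta(b)=O(\norm b)\). So \(\xi_*>0\). The statements about \(J_n\) now follow from \eqref{eq:rate}. \(\square\)

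\begin{lemma}[Truncation]
\label{lem:truncate}
Fix \(\eps\in(0,1/2)\). There are \(R\geq2/\lambda_{\min}\) and \(\rho\in(0,1)\) such that the following hold for every \(b\in\V\), with \(y_g=\phi_R(b_g)\).
\begin{enumerate}
\item \(\sum_g\lambda_ge^{(1-\eps)\theta y_g}\leq1\) whenever \(0\leq\theta\leq\theta(b)\).
\item \(\sum_g\lambda_gu_g(e^{\rho y_g}-1)\leq\frac\rho{1-\eps}\big(\sum_g\lambda_gu_g-\prod_gu_g^{\lambda_g}\big)\) for all \(u\in[0,\infty)^r\).
\end{enumerate}
\end{lemma}

\textbf{Proof.}
For (i), convexity in \(\theta\) lets us take \(\theta=\theta(b)\), and it settles the case where no \(y_g\) equals \(-R\). Otherwise, the indices with \(y_g=-R\) contribute at most \(e^{-(1-\eps)\kappa R}\). By H\"older's inequality and \eqref{eq:theta}, the remaining indices contribute at most \((1-\lambda_{\min})^\eps\). The total is at most one when \(R\) is large.

For (ii), put \(z_g=(1-\eps)(e^{\rho y_g}-1)/\rho\), so that \(z_g\leq(1-\eps)(y_g+\rho y_g^2)\). On \([-R,1]\) we have \((1-y)^{1-\eps}\leq1-(1-\eps)y-cy^2\), with \(c=c(\eps,R)>0\). For \(\rho\leq\min(c,\eps/2)\), it follows that
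\[
 1-z_g\geq\max\{(1-y_g)^{1-\eps},\ \eps/2\}.
\]
If no \(y_g\) equals \(-R\), then \(1-y_g=e^{-b_g}\), and so \(\prod_g(1-z_g)^{\lambda_g}\geq1\). Otherwise this product is at least \((1+R)^{(1-\eps)\lambda_{\min}}\eps/2\), which exceeds one when \(R\) is large. The arithmetic--geometric mean inequality now gives \(\sum_g\lambda_gu_g(1-z_g)\geq\prod_gu_g^{\lambda_g}\), which is (ii). \(\square\)

\subsection{Proofs for the target and the null tail}

\textbf{Proof of Theorem \ref{thm:target}.}
We first show that, under the hypotheses of Lemma~\ref{lem:partition} and for fixed \(\gamma>0\),
\begin{equation}
\label{eq:general-upper}
 1-e^{-x/n}\geq(1+\gamma)(1-e^{-H})\quad\Longrightarrow\quad\Pp(L>x)\to0.
\end{equation}
Fix \(\eps\). Take \(R\) and \(\rho\) from Lemma~\ref{lem:truncate}, and \(\zeta\) from Lemma~\ref{lem:coarsen}. With probability tending to one, \(E_n\) holds and \(W\leq\eps\rho x\). Suppose that also \(L>x\). Combining \eqref{eq:coarse}, inequality \eqref{eq:gibbs} with \(h=\rho y\), and Lemma~\ref{lem:truncate}(ii), we get
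\[
 (1-2\eps)n(1-e^{-x/n})-\eps x\leq\sum_gn_g\wh P_gy_g\leq\eps x+\frac{n(1-e^{-H})}{1-\eps}.
\]
Since \(x=O(n)\), the quantities \(x\) and \(n(1-e^{-x/n})\) are of the same order. For small \(\eps\) the display contradicts the premise of \eqref{eq:general-upper}, which proves the implication.

(i) If \(H<\infty\), apply \eqref{eq:general-upper} with \(x=(H+\eps)n\) to get the upper bound. For the lower bound, \eqref{eq:sandwich} and the law of large numbers give \(L/n\geq-\sum_g\lambda_g\log P_ge^{-f_g}-o_\Pp(1)\) for each fixed score. By bounded approximation, the same holds for each bounded measurable \(\V\)-valued \(f\). Take \(f_g=\log(v_g+\eps)-\sum_h\lambda_h\log(v_h+\eps)\). Then \(P_ge^{-f_g}\leq\int\prod_h(v_h+\eps)^{\lambda_h}\), which tends to \(e^{-H}\) as \(\eps\downarrow0\).

(ii) Fix \(t\in(0,1)\) and a score \(d\), and use \eqref{eq:G0} with \(f=t\delta d\). The penalty is \(O(\sqrt n\delta)=o(nI)\). The variable \(G_0(f)\) is a sum of independent terms of size \(O(\delta)\), with
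\begin{equation}
\label{eq:moments}
 \text{mean }\ n\delta^2\{t\langle a,d\rangle-\tfrac12t^2\langle d,d\rangle+o(1)\},
 \qquad
 \text{variance at most }\ n\delta^2\{t^2\langle d,d\rangle+o(1)\}.
\end{equation}
As \(d\to a\) in \(L^2\), the leading terms approach \((2t-t^2)nI\) and \(2t^2nI\). Apply Bernstein's inequality, let \(n\to\infty\), and then let \(d\to a\). This gives the upper bound in \eqref{eq:lower-tail}, since \((2t-2t^2)^2/(4t^2)=(1-t)^2\).

For the remaining claims, fix \(u>0\), and let \(\Pp^{(u)}\) be the model with densities \(v_g^u/c_g\), where \(c_g=\int v_g^u\). The \(v_g\) are bounded and the \(a_{g,n}^2\) are uniformly integrable. Hence any bounded function of \(v\) that is \(o(\abs{v-1}^2)\) near \(v=1\) has integral \(o(\delta^2)\). Since \(\int(v_g-1)=0\), Taylor expansion gives \(H\sim I\sim\delta^2\langle a,a\rangle/2\) and, up to errors \(o(I)\),
\[
 \sum_g\lambda_g\log c_g=u(u-1)I,\qquad
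 \sum_g\lambda_g\int v_g^u\log v_g=(2u-1)I,\qquad
 \int\prod_gv_g^{u\lambda_g}=1-uI.
\]
Also \(c_g-1\), \(\int v_g^u\log^2v_g\) and \(\int(v_g^u/c_g-1)^2\) are \(O(I)\). Thus the value of \(H\) for \(\Pp^{(u)}\) is asymptotic to \(u^2I\). Moreover, under \(\Pp^{(u)}\) and up to errors \(o(nI)\),
\begin{equation}
\label{eq:tilt}
 \E\log\frac{d\Pp^{(u)}}{d\Pp}=(1-u)^2nI,\qquad
 \E\log\frac{d\Pp^{(u)}}{d\Pp_0}=u^2nI,\qquad
 \E\log\frac{d\Pp}{d\Pp_0}=(2u-1)nI,
\end{equation}
and all three variances are \(O(nI)\). By \eqref{eq:general-upper}, \(\Pp^{(u)}(L\leq t^2nI)\to1\) whenever \(t>u\). The case \(u=1\) completes the proof that \(L/(nI)\to1\). For \(u<t<1\), change of measure gives \(\Pp(L\leq t^2nI)\geq e^{-\{(1-u)^2+o(1)\}nI}\). Let \(u\uparrow t\). \(\square\)

\medskip
\textbf{Proof of Theorem \ref{thm:null}.}
We begin with the upper bound in \eqref{eq:null}. Fix \(\eps\in(0,1/6)\), and take \(R\) and \(\zeta\) from Lemmas~\ref{lem:truncate} and~\ref{lem:coarsen}. Suppose that \(L>x\), that \(E_n\) holds and that \(W\leq2x\). Since \(x=o(n)\), Lemma~\ref{lem:coarsen} supplies, for large \(n\), a score \(f\) on a partition in \(\cF_n\) with
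\begin{equation}
\label{eq:witness}
 \sum_gn_g\wh P_gy_g\geq(1-4\eps)\{x+n\tau V(f)\}>0.
\end{equation}

This score must come close to zero somewhere. Indeed, Pinsker's inequality and \eqref{eq:witness} give \(\int\sum_g\lambda_gy_g\geq-C\sqrt{x/n}\), so the integrand satisfies the same bound at some point \(t_0\). Where some \(y_g=-R\), the integrand is at most \(1-\lambda_{\min}R\leq-1\). Elsewhere it equals \(-\sum_g\lambda_g(e^{-f_g}-1+f_g)\). Hence \(\norm{f(t_0)}\leq\omega_n\), for a deterministic sequence \(\omega_n\to0\).

Let \(b\) minimize \(\theta\) among the values of \(f\). Apply \eqref{eq:gibbs} with \(h=(1-\eps)\theta(b)y\). Its integral term is nonpositive by Lemma~\ref{lem:truncate}(i), so
\[
 W\geq(1-5\eps)\,\theta(b)\{x+n\tau V(f)\}.
\]
If \(\norm b\leq\sqrt{\omega_n}\), then \(\theta(b)=1+o(1)\), and we use \(x\geq J_n(x)\). Otherwise \(V(f)\geq\norm{b-f(t_0)}\geq(1-\sqrt{\omega_n})\norm b\). In both cases \(W\geq(1-6\eps)J_n(x)\) for large \(n\). The same conclusion is trivial when \(W>2x\). Parts (i) and (iii) of Lemma~\ref{lem:partition} now give the upper bound, since \(\kappa x\leq J_n(x)\leq x\).

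For the lower bound, we show that, for each fixed \(b\in\V\),
\begin{equation}
\label{eq:fixed-b}
 -\log\Pp_0(L>x)\leq\{1+o(1)\}\theta(b)\{x+n\tau\norm b\}.
\end{equation}
For \(b=0\), choose any weak signal with \(nI\sim(1+\eps)x\). Theorem~\ref{thm:target}(ii) and change of measure give the claim as \(\eps\downarrow0\). For \(b\neq0\), let \(u_g\) and \(\mu\) be as in the proof of Proposition~\ref{prop:rate}. Put \(x'=x+n\tau\norm b\) and \(\ell=(1+\eps)x'/(n\mu)\), so that \(\ell\to0\) and \(n\ell\to\infty\). Consider the densities equal to \(u_g\) on \((0,\ell]\) and to \((1-\ell u_g)/(1-\ell)\) elsewhere. Under them, \(G_0(b\1_{(0,\ell]})\) has mean \((1+\eps)x'\) and variance \(O(x')\). By \eqref{eq:G0}, \(L>x\) with probability tending to one. The log likelihood ratio against \(\Pp_0\) has mean \(n\ell\theta(b)\mu+O(n\ell^2)\sim(1+\eps)\theta(b)x'\) and variance \(O(x')\). Change of measure proves \eqref{eq:fixed-b}.

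Pass to a subsequence along which \(n\tau/x\to\nu\in[0,\infty]\). If \(\nu=\infty\), then eventually \(J_n(x)=x\), and \(b=0\) suffices. The function \(\nu\mapsto\inf_b\theta(b)(1+\nu\norm b)\) is concave and upper semicontinuous on \([0,\infty)\), and hence continuous. So for finite \(\nu\) its value is the limit of \(J_n(x)/x\). Optimizing \eqref{eq:fixed-b} over \(b\) completes the proof of \eqref{eq:null}.

Finally, let \(x=tn\). Combine \eqref{eq:coarse} with \eqref{eq:gibbs} for \(h=(1-\eps)\kappa y\). On \(\{L>x\}\cap E_n\), this gives
\[
 W\geq(1-\eps)\kappa n\{1-e^{-(1-2\eps)t}-\eps t\},
\]
and Lemma~\ref{lem:partition} yields the upper bound. For the lower bound with equal clusters, fix \(\ell\in(1-e^{-t},1)\) and divide \((0,\ell]\) into \(r\) equal intervals. Let \(v_g\) be zero on the \(g\)th interval, \(r/(r-1)\) on the others, and one on \((\ell,1]\). Then \(H=-\log(1-\ell)>t\) and \(I=\kappa\ell\). Apply Theorem~\ref{thm:target}(i) and change of measure, and let \(\ell\downarrow1-e^{-t}\). \(\square\)

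\subsection{Proofs for support recovery and computation}

\textbf{Proof of Theorem \ref{thm:recovery}.}
Since \(\theta\geq\kappa\), we have \(J_n(x')-J_n(x)\geq\kappa(x'-x)\) for \(x'>x\). By Theorem~\ref{thm:null}, for fixed \(\gamma\in(0,1)\),
\[
 p_0\Pp_0\{L>(1+\gamma)x_p\}\to0,\qquad p_0\Pp_0\{L>(1-\gamma)x_p\}\to\infty.
\]
Hence
\begin{equation}
\label{eq:max-null}
 \max_{j\in\cN}L_j\leq\{1+o_\Pp(1)\}x_p,
\end{equation}
with equality when the inactive coordinates are independent. Pass to a subsequence along which \(\{x_p/(nI)\}^{1/2}\to\alpha_1\) and \(\{\log s/(nI)\}^{1/2}\to\alpha_2\), where \(0\leq\alpha_2\leq\alpha_1\leq\infty\).

In case (i), \(\alpha_1+\alpha_2<1\). Choose \(t\in(\alpha_1,1-\alpha_2)\). With probability tending to one, every inactive exponent is below \(t^2nI\), by \eqref{eq:max-null}. Every active exponent is above it, by \eqref{eq:lower-tail} and a union bound.

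In case (ii), \(\alpha_1+\alpha_2>1\). If \(\alpha_1>1\), a given active exponent is \(\{1+o_\Pp(1)\}nI\), which is below the largest inactive one. Otherwise choose \(t\in(1-\alpha_2,\alpha_1)\). Then \(s\Pp(L\leq t^2nI)\to\infty\) by \eqref{eq:lower-tail}. By independence, with probability tending to one some active exponent is at most \(t^2nI\) and some inactive exponent exceeds it. \(\square\)

\medskip
\textbf{Proof of Proposition \ref{prop:bench}.}
(i) The probability of exact recovery is maximized by selecting the \(s\) columns with the largest log likelihood ratios \(\Lambda=\log(d\Pp/d\Pp_0)\). Use \eqref{eq:tilt} and change of measure, letting \(u\downarrow t\) for the first bound below and \(u\uparrow t\) for the second:
\begin{align*}
 \Pp_0\{\Lambda>(2t-1)nI\}&\geq e^{-\{t^2+o(1)\}nI}&&(t>0),\\
 \Pp\{\Lambda<(2t-1)nI\}&\geq e^{-\{(1-t)^2+o(1)\}nI}&&(0<t<1).
\end{align*}
For \(t>1\), the second probability tends to one. Define \(\alpha_1,\alpha_2\) as in the preceding proof, with \(\log p_0\) in place of \(x_p\). Take \(t\in(1,\alpha_1)\) if \(\alpha_1>1\), and \(t\in(1-\alpha_2,\alpha_1)\) otherwise. With probability tending to one, some inactive column lies above \((2t-1)nI\) and some active column lies below it. The optimal rule then fails.

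(ii) Put \(N=n/2\). By the reflection principle, \(\Pp_0(\wh\Delta\geq k/N)\) is between one and two times \(\binom{2N}{N-k}/\binom{2N}N\). For \(\sqrt N\ll k\ll N\), this ratio is \(e^{-\{1+o(1)\}k^2/N}\). Thus \(\max_{\cN}\wh\Delta_j=\{1+o_\Pp(1)\}(2\log p/n)^{1/2}\). Massart's inequality gives \(\max_{\cS}\abs{\wh\Delta_j-\Delta}=o_\Pp\{(\log p/n)^{1/2}\}\). It remains to note that \(\Delta\sim2\delta\sup_t\abs{\int_0^ta_1}\), so that \(\Delta^2/2\sim e_{\mathrm{KS}}I\). \(\square\)

\medskip
\textbf{Proof of Theorem \ref{thm:B}.}
Given the data, the number \(N_j\) of replicates that drop coordinate \(j\) is binomial with parameters \(B\) and \(e^{-L_j}\).

For (i), take a subsequence and a value of \(t\) as in the proof of Theorem~\ref{thm:recovery}(i). For some fixed \(\gamma\in(0,\eps/2)\), with probability tending to one, \(\max_\cN L_j\leq(1+\gamma)x_p\) and \(\min_\cS L_j\geq(1+2\gamma)x_p\). Put \(\mu=Be^{-(1+\gamma)x_p}\geq p_0^{\eps/2}\). Inactive counts then have mean at least \(\mu\), and active counts have mean \(o(\mu)\). By Chernoff's bounds, \(\mu/2\) lies strictly between the two groups of counts, except with probability at most \(pe^{-\mu/8}\to0\).

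For (ii), let \(j\) be the inactive coordinate with the largest exponent. By the equality case of \eqref{eq:max-null}, \(\Pp^*(N_j>0)\leq Be^{-L_j}\to0\) in probability. \(\square\)

\medskip
\textbf{Proof of Proposition \ref{prop:dp}.}
A vector \((w_1,\ldots,w_n)\) of bootstrap multiplicities with the correct cluster totals has probability \(\prod_gn_g!\,n_g^{-n_g}\prod_k1/w_k!\). The screen fails exactly when all partial sums \(\sum_{i\leq k}w_ie_{g_i}\) lie in \(\cT\). The recursion sums \(\prod_k1/w_k!\) over these paths. There are \(n\) steps and \(O\{n(n\tau)^{r-1}\}\) states, and each sum has \(O(n\tau)\) nonzero terms. \(\square\)

\subsection{Proof for half-sampling}

\textbf{Proof of Theorem \ref{thm:half}.}
List the observations in increasing order. Let \(z_i=1\) for cluster one and \(z_i=-1\) for cluster two, and let \(z_i'\) be the permuted labels. Write \(U\) and \(U'\) for their partial-sum paths. Since \((z_i+z_i')/2\) equals \(z_i\) on retained observations and zero elsewhere,
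\begin{equation}
\label{eq:half}
 e^{-L^\dagger}=\Pp^*\{\norm{U+U'}_\infty\leq2m\tau\}.
\end{equation}
This includes the case \(m=0\). Let \(\nu\) be the uniform law on simple random walk bridges of length \(n\). It is the law of \(-U'\), and also the law of \(U\) under \(\Pp_0\).

\emph{Upper bound in (i).}
We have \(\Pp^*(m=k)=\binom{n/2}k^2/\binom n{n/2}\). Since \(\limsup x/n<\log2\), there is a fixed \(\beta>0\) with \(\Pp^*(m<\beta n)\leq e^{-x}\) for large \(n\). By \eqref{eq:half},
\begin{equation}
\label{eq:ball}
 L^\dagger>x\quad\Longrightarrow\quad\nu\{w:\norm{w-U}_\infty\leq2\beta n\tau\}\leq2e^{-x}.
\end{equation}
Apply Lemma~\ref{lem:partition} with \(\zeta<\beta c_0/3\). Give each data set in \(E_n\cap\{W\leq2x\}\) a code, consisting of a fine \(\Pi\in\cF_n\) and the integers \(\lfloor\{\wh F_g(t)-t\}/\eta\rfloor\) at its endpoints \(t\), for \(g=1,2\). These integers start at zero and change by at most one from each endpoint to the next. So there are at most \(\abs{\cF_n}9^{O(\sqrt x)}=e^{o(x)}\) codes.

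Two data sets with the same code have cluster distribution functions within \(3\eta\) of each other. Let \(U\) and \(\widetilde U\) be their paths. Let \(t\) be the \(k\)th smallest observation of the first, and let \(k'\) be the number of observations of the second in \((0,t]\). Both \(\abs{k-k'}\) and \(\abs{U_k-\widetilde U_{k'}}\) are at most \(3n\eta\). Paths have unit steps, so \(\norm{U-\widetilde U}_\infty\leq6n\eta\leq2\beta n\tau\).

By \eqref{eq:ball}, if one data set with a given code has \(L^\dagger>x\), then the set of all paths arising from that code has \(\nu\)-measure at most \(2e^{-x}\). Summing over codes gives
\[
 \Pp_0(L^\dagger>x,\ E_n,\ W\leq2x)\leq e^{-x+o(x)}.
\]
Parts (i) and (iii) of Lemma~\ref{lem:partition} complete the upper bound.

\emph{A lower bound on \(L^\dagger\).}
Let \(f\) be a real step function with \(\abs f\leq R\) and total variation \(\mathrm{TV}(f)\). Let \(f_i\) be its value at the \(i\)th observation. On the event in \eqref{eq:half}, summation by parts gives \(\sum_if_i(z_i+z_i')\leq n\tau\,\mathrm{TV}(f)\). Let \(\sigma_i\) be independent signs with \(q_i=\Pp(\sigma_i=1)=e^{-f_i}/(2\cosh f_i)\). Then
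\[
 \E^*e^{-\sum_if_iz_i'}=\frac{\Pp(\sum_i\sigma_i=0)}{2^{-n}\binom n{n/2}}\prod_i\cosh f_i\leq C_R\prod_i\cosh f_i.
\]
The inequality holds because Fourier inversion bounds the numerator by
\[
 \frac1{2\pi}\int_{-\pi}^\pi\prod_i\{1-4q_i(1-q_i)\sin^2t\}^{1/2}\,dt=O(n^{-1/2}).
\]
Markov's inequality now yields the logistic counterpart of \eqref{eq:G0}:
\begin{equation}
\label{eq:logistic}
 L^\dagger\geq\sum_i(f_iz_i-\log\cosh f_i)-n\tau\,\mathrm{TV}(f)-\log C_R.
\end{equation}

\emph{Proof of (ii).}
Divided by \(n\), the right side of \eqref{eq:logistic} tends to \(\int\{f(v_1-1)-\log\cosh f\}\). The supremum over step functions is \(I\), as is seen by truncating and approximating \(f=\frac12\log(v_1/v_2)\). Thus \(L^\dagger/n\geq I-o_\Pp(1)\).

Conversely, suppose that \(0<I<I+\eps<\log2\) and that \(\Pp\{L^\dagger>(I+\eps)n\}\) does not tend to zero. Along a subsequence, change of measure gives this event a null probability of at least \(e^{-nI-o(n)}\). This contradicts the upper bound in (i). The case \(I=0\) follows directly from that bound. If \(I=\log2\), use \(L^\dagger\leq-\log\Pp^*(m=0)\leq n\log2\).

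\emph{Completion of (i), and proof of (iii).}
Under Assumption~\ref{ass:weak}, take \(f=t\delta d_1\) in \eqref{eq:logistic}, where \(d=(d_1,-d_1)\) is a score. Indexed by the original observations, the summands are independent and of size \(O(\delta)\), and their sum satisfies \eqref{eq:moments}. Hence the upper bound in \eqref{eq:lower-tail} holds for \(L^\dagger\).

For the lower bound in (i), pass to a subsequence along which \(x/n\) converges. Change measure to an alternative with \(nI\sim(1+\eps)x\), taken to be weak if the limit is zero and fixed otherwise. Under this alternative, \(L^\dagger>x\) with probability tending to one. Let \(\eps\downarrow0\).

By (i), relation \eqref{eq:max-null} and its equality case hold for \(L^\dagger\), with \(\log p_0\) in place of \(x_p\). The proofs of Theorem~\ref{thm:recovery}(i) and Theorem~\ref{thm:B} use only this and the upper bound in \eqref{eq:lower-tail}, so they carry over. The analogue of Theorem~\ref{thm:recovery}(ii) follows from Proposition~\ref{prop:bench}(i), applied to the selector that keeps the \(s\) largest values of \(L_j^\dagger\). \(\square\)

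\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal2020}
Agrawal, R. (2020).
Finite-sample concentration of the multinomial in relative entropy.
\emph{IEEE Transactions on Information Theory} \textbf{66}, 6297--6302.

\bibitem[Beran(1986)]{beran1986}
Beran, R. (1986).
Simulated power functions.
\emph{The Annals of Statistics} \textbf{14}, 151--173.

\bibitem[B{\"u}hlmann and Yu(2002)]{buhlmannyu2002}
B{\"u}hlmann, P. and Yu, B. (2002).
Analyzing bagging.
\emph{The Annals of Statistics} \textbf{30}, 927--961.

\bibitem[Butucea et al.(2018)]{butucea2018}
Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018).
Variable selection with Hamming loss.
\emph{The Annals of Statistics} \textbf{46}, 1837--1875.

\bibitem[Csisz{\'a}r(1984)]{csiszar1984}
Csisz{\'a}r, I. (1984).
Sanov property, generalized \(I\)-projection and a conditional limit theorem.
\emph{The Annals of Probability} \textbf{12}, 768--793.

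\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis1996}
Diaconis, P. and Saloff-Coste, L. (1996).
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{The Annals of Applied Probability} \textbf{6}, 695--750.

\bibitem[Ducharme and Ledwina(2003)]{ducharme2003}
Ducharme, G. R. and Ledwina, T. (2003).
Efficient and adaptive nonparametric test for the two-sample problem.
\emph{The Annals of Statistics} \textbf{31}, 2036--2058.

\bibitem[Grootveld et al.(2026)]{grootveld2026}
Grootveld, A., Chen, B., and Gandikota, V. (2026).
Asymptotically optimal tests for one- and two-sample problems.
arXiv:2601.11727.

\bibitem[Inglot and Ledwina(1996)]{inglot1996}
Inglot, T. and Ledwina, T. (1996).
Asymptotic optimality of data-driven Neyman's tests for uniformity.
\emph{The Annals of Statistics} \textbf{24}, 1982--2019.

\bibitem[Inglot et al.(2019)]{inglot2019}
Inglot, T., Ledwina, T., and {\'C}miel, B. (2019).
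Intermediate efficiency in nonparametric testing problems with an application to some weighted statistics.
\emph{ESAIM: Probability and Statistics} \textbf{23}, 697--738.

\bibitem[Jha et al.(2026)]{jha2026}
Jha, S., Muralimohan, R., Athauda Arachchi, P., and Bhattacharjee, A. (2026).
Cluster-based dimensionality reduction by nonparametric distributional screening.
arXiv:2609.06854.

\bibitem[Ledwina(2026)]{ledwina2026}
Ledwina, T. (2026).
On weighted Kolmogorov--Smirnov-type tests for the two-sample problem.
arXiv:2612.05321.

\bibitem[Lifshits and Setterqvist(2015)]{lifshits2015}
Lifshits, M. and Setterqvist, E. (2015).
Energy of taut strings accompanying Wiener process.
\emph{Stochastic Processes and their Applications} \textbf{125}, 401--427.

\bibitem[Mai and Zou(2013)]{maizou2013}
Mai, Q. and Zou, H. (2013).
The Kolmogorov filter for variable screening in high-dimensional binary classification.
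\emph{Biometrika} \textbf{100}, 229--234.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990).
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{The Annals of Probability} \textbf{18}, 1269--1283.

\bibitem[Meinshausen and B{\"u}hlmann(2010)]{meinshausen2010}
Meinshausen, N. and B{\"u}hlmann, P. (2010).
Stability selection.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{72}, 417--473.

\bibitem[Nguyen et al.(2009)]{nguyen2009}
Nguyen, X., Wainwright, M. J., and Jordan, M. I. (2009).
On surrogate loss functions and \(f\)-divergences.
\emph{The Annals of Statistics} \textbf{37}, 876--904.

\bibitem[Nikitin(1995)]{nikitin1995}
Nikitin, Y. (1995).
\emph{Asymptotic Efficiency of Nonparametric Tests}.
Cambridge University Press.

\bibitem[Ramdas(2026)]{ramdas2026}
Ramdas, A. (2026).
Log-optimal two-sample testing by betting.
arXiv:2611.19062.

\bibitem[Shah and Samworth(2013)]{shah2013}
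Shah, R. D. and Samworth, R. J. (2013).
Variable selection with error control: Another look at stability selection.
\emph{Journal of the Royal Statistical Society, Series B} \textbf{75}, 55--80.

\bibitem[Sun and Melikechi(2026)]{sun2026}
Sun, Q. and Melikechi, O. (2026).
Reproducibility in feature selection: Fundamental limits and how bagging helps.
arXiv:2612.31638.

\bibitem[Trashorras and Wintenberger(2014)]{trashorras2014}
Trashorras, J. and Wintenberger, O. (2014).
Large deviations for bootstrapped empirical measures.
\emph{Bernoulli} \textbf{20}, 1845--1878.

\bibitem[Zhu et al.(2021)]{zhu2021}
Zhu, S., Chen, B., Chen, Z., and Yang, P. (2021).
Asymptotically optimal one- and two-sample testing with kernels.
\emph{IEEE Transactions on Information Theory} \textbf{67}, 2074--2092.

\end{thebibliography}
\end{document}
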